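# A Dimension-Free Cheeger Inequality for Pairwise Intercluster Conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separation of a graph clustering can be judged by cutting off one cluster at a time or by comparing clusters in pairs. For the first view, higher-order Cheeger inequalities relate the best achievable conductance to the $k$-th Laplacian eigenvalue $\lambda_k$, and they necessarily lose a factor $\sqrt{\log k}$. We show that this loss vanishes in the second view. Every graph has a partition into exactly $k$ clusters whose maximum pairwise conductance is $O(\sqrt{\lambda_k})$, with an absolute constant. This is tight for every $k$. More generally, we measure the cuts between a cluster and all others in the $\ell_p$-norm, and bound them by $O(\sqrt{\lambda_k\,p/(p-1)})$ times the volume, for all clusters but the largest. The dependence on $p$ is optimal, and the sharp higher-order Cheeger inequality follows from our construction as $p$ approaches 1.

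## 1 Introduction

Conductance is defined for a single cut, and there is more than one way to extend it to a clustering. Görke, Schumm and Wagner [3] distinguish *isolated* measures, which separate a cluster from the rest of the graph, from *pairwise* measures, which consider the cut between two clusters. In their study of greedy agglomeration, maximum pairwise conductance fares badly: it has local minima, it is not local, and it can favor merging clusters that no edge connects. We ask what value of this measure the spectrum of a graph guarantees. To our knowledge, this question has not been considered.

The isolated counterpart is well understood. Lee et al. [6] find $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$. They and Louis et al. [8] also find $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$, and show that the logarithm is necessary. Li [7] recently proved this bound for exactly $k$ sets, and reports that Lau obtained it independently. The dependence on $k$ can be avoided in planar graphs if $\lambda_k$ is replaced by $\lambda_{2k}$ [6], but it persists in the buffered variant of Makarychev et al. [10]. The closest work on a pairwise quantity is by Kenter and Radcliffe [4], who bound an average over all pairs in terms of eigenvalues and the $\infty$-norms of eigenvectors. For the maximum over all pairs, the best bound we know of is $O(\sqrt{\lambda_k\log k})$, which follows from [7].

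We improve this to the optimal $O(\sqrt{\lambda_k})$. We also interpolate between the isolated and the pairwise view, and show that the dependence on $k$ is confined to the isolated end of this range. Our construction cuts the graph into many small pieces and then merges pieces that need not be adjacent, so that the boundary of each cluster is shared among many others. The tolerance for disconnected merges observed in [3] is thus the property we exploit.

**Notation and Preliminaries.** Let $G=(V,E)$ be an undirected, loopless graph on $n$ vertices, with edge weights $w_{uv}\ge0$ and positive vertex weights $\mu_u\ge\sum_v w_{uv}$. The usual choice for $\mu_u$ is the degree of $u$. As in [3], $m_{A,B}$ is the weight of the edges between disjoint sets $A$ and $B$, $x_A:=m_{A,V\setminus A}$, and $v_A:=\sum_{u\in A}\mu_u$ is the *volume* of $A$. The *conductance* of a nonempty set $A$ is $x_A/v_A$. A *$k$-packing* is a family of $k$ disjoint nonempty sets, and a *$k$-clustering* is a $k$-packing that covers $V$. For $p\in(1,\infty]$ we write $p':=p/(p-1)$, with $\infty':=1$. All constants hidden in $O(\cdot)$ are absolute.

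For $S\subseteq V$ and a real- or vector-valued function $f$, let

$$\mathcal E_S(f):=\sum_{\{u,v\}\subseteq S}w_{uv}|f(u)-f(v)|^2,\qquad \|f\|_S^2:=\sum_{u\in S}\mu_u|f(u)|^2 .$$

The eigenvalues of $\mathcal E_V$ with respect to $\|\cdot\|_V^2$ are $0=\lambda_1\le\dots\le\lambda_n$. If $\mu$ is the degree, they are those of the normalized Laplacian. The Cauchy–Schwarz inequality gives

$$\sum_{\{u,v\}\subseteq S}w_{uv}\,\bigl||f(u)|^2-|f(v)|^2\bigr|\le\sqrt{2\mathcal E_S(f)}\,\|f\|_S. \tag{1}$$

We use two standard consequences (see, e.g., [15]). Let $f:S\to\mathbb R$ be nonzero with $\mathcal E_S(f)\le\frac{\sigma^2}{2}\|f\|_S^2$.

- *Sweeping.* Some nonempty subset $P$ of the support of $f$ satisfies $m_{P,S\setminus P}\le\sigma v_P$.
- *Cheeger's inequality.* If $\sum_{u\in S}\mu_uf(u)=0$, then $S$ splits into nonempty sets $A,B$ with $m_{A,B}\le\sigma\min\{v_A,v_B\}$.

## 2 Isolated and Pairwise Measures

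Let $\mathcal C=\{C_1,\dots,C_k\}$ be a clustering in which $C_1$ has the largest volume. Its *maximum pairwise* and *maximum isolated conductance* [3] are

$$\mathsf{mpxc}(\mathcal C):=\max_{A\ne B\in\mathcal C}\frac{m_{A,B}}{\min\{v_A,v_B\}},\qquad \mathsf{mixc}(\mathcal C):=\max_{A\in\mathcal C}\frac{x_A}{\min\{v_A,v_{V\setminus A}\}}.$$

*Maximum pairwise expansion*, $\mathsf{mpxe}$, is defined like $\mathsf{mpxc}$ with cardinalities in place of volumes. To connect the two views, we define for $p\in[1,\infty]$

$$\mathsf{xc}_p(\mathcal C):=\max_{i\ge2}\ \frac{\bigl\|(m_{C_i,C_j})_{j\ne i}\bigr\|_p}{v_{C_i}} .$$

This quantity is non-increasing in $p$. At one end, $\mathsf{xc}_1$ is $\mathsf{mixc}$ with the largest cluster left out of the maximum. At the other end, $\mathsf{xc}_\infty=\mathsf{mpxc}$, since each pair is accounted for by its smaller member.

**Qualitative Observations.** Leaving out the largest cluster matters for $p=1$, as $\mathsf{mixc}$ admits no bound of the form $\mathrm{polylog}(k)\sqrt{\lambda_k}$ [8, Thm. 1.7]. By contrast, adding all uncovered vertices to the largest of Li's $k$ sets gives a clustering with $\mathsf{xc}_1=O(\sqrt{\lambda_k\log k})$. This yields the previous upper bounds in Table 1. A better bound for $p>1$ cannot come from shrinking the boundaries of the clusters, which may have to be this large. It has to control where these boundaries lead.

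Table 1: Guarantees for the best $k$-clustering

| measure | previously | this work |
|---|---|---|
| $\mathsf{xc}_1$ | $O(\sqrt{\lambda_k\log k})$, tight | recovered |
| $\mathsf{xc}_p$, $1<p<\infty$ | $O(\sqrt{\lambda_k\log k})$ | $O(\sqrt{p'\lambda_k})$, tight in $p$ |
| $\mathsf{mpxc}$ | $O(\sqrt{\lambda_k\log k})$ | $O(\sqrt{\lambda_k})$, tight for every $k$ |

### 2.1 Problem Statement

*Problem (Pairwise Cheeger Inequality).* For which $p$ is there a constant $c_p$ such that every graph has, for every $2\le k\le n$, a $k$-clustering with $\mathsf{xc}_p\le c_p\sqrt{\lambda_k}$? In particular, is there one for $\mathsf{mpxc}$?

The answer is negative for $p=1$. We show that it is positive in all other cases.

**Theorem 1.** *There is an absolute constant $c$ such that, for every graph, every $2\le k\le n$ and every $p\in(1,\infty]$, some $k$-clustering $\mathcal C$ satisfies $\mathsf{xc}_p(\mathcal C)\le c\sqrt{p'\lambda_k}$.*

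**Corollary 2.** *With the minimum taken over all $k$-clusterings,*

$$\lambda_k/k\ \le\ \min_{\mathcal C}\mathsf{mpxc}(\mathcal C)\ \le\ c\sqrt{\lambda_k}.$$

*If $G$ is unweighted with maximum degree $\Delta\ge1$, and $\nu_k$ is the $k$-th eigenvalue of its combinatorial Laplacian, then $\nu_k/k\le\min_{\mathcal C}\mathsf{mpxe}(\mathcal C)\le c\sqrt{\Delta\nu_k}$.*

*Proof.* The upper bound is the case $p=\infty$. For the lower bound, let $f$ take a constant value $f_A$ on each cluster $A$. Then

$$\mathcal E_V(f)\le\mathsf{mpxc}(\mathcal C)\int_0^\infty\sum_{\{A,B\}:\ v_A,v_B>t}(f_A-f_B)^2\,dt\le k\cdot\mathsf{mpxc}(\mathcal C)\,\|f\|_V^2,$$

since the integrand is at most $k\sum_{A:v_A>t}f_A^2$. These functions form a $k$-dimensional space, so $\lambda_k\le k\cdot\mathsf{mpxc}(\mathcal C)$. For $\mathsf{mpxe}$, choose $\mu\equiv\Delta$. □

For $k=2$ this is Cheeger's inequality, up to the constant in the upper bound.

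### 2.2 Tightness

**Proposition 3.** *For every $k\ge2$, the lower bound on $\mathsf{mpxc}$ in Corollary 2 is attained, and the upper bound is attained up to a constant factor. For every $p>1$, there are a weighted graph and a $k$ such that all $k$-clusterings have $\mathsf{xc}_p\ge\sqrt{p'\lambda_k}/15$.*

*Proof.* Splitting the clique $K_n$ into $k$ equal clusters gives $\mathsf{mpxc}=n/(k(n-1))=\lambda_k/k$. The $n$-cycle has $\lambda_k\le(\pi k/n)^2/2$. In any of its $k$-clusterings, the smallest cluster has volume at most $2n/k$ and an edge to another cluster. Hence $\mathsf{mpxc}\ge k/(2n)\ge\sqrt{\lambda_k}/5$.

For the last claim we use the noisy hypercube, as in [6]. Let $k:=\lceil e^{p'}\rceil$, $\rho:=1-1/\ln k$, $V:=\{\pm1\}^k$ and $\mu\equiv1$. For $u\ne v$, let $w_{uv}$ be the probability of obtaining $v$ from $u$ by flipping each coordinate independently with probability $(1-\rho)/2$. Then $\lambda_k=1-\rho\le1/p'$.

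By hypercontractivity [12, Sect. 9.5], a set containing a fraction $\alpha$ of $V$ has conductance at least $1-\alpha^{(1-\rho)/(1+\rho)}$. Some cluster other than $C_1$ has $\alpha\le1/k$, so $\mathsf{xc}_1\ge1-e^{-1/2}$. Hölder's inequality and $k^{1/p'}\le2e$ now give $\mathsf{xc}_p\ge k^{-1/p'}\mathsf{xc}_1\ge1/15\ge\sqrt{p'\lambda_k}/15$. □

## 3 Reduction to Spread Sets

By monotonicity in $p$, it suffices to prove Theorem 1 for $p\in(1,2]$. We fix such a $p$ and write $\lambda:=\lambda_k$ and $\eta:=\sqrt\lambda$. A packing $\mathcal A$ with union $U$ is *$c$-good* if every $A\in\mathcal A$ satisfies

$$\bigl\|(m_{A,B})_{B\in\mathcal A\setminus\{A\}}\bigr\|_p\le c\sqrt{p'}\,\eta\,v_A\qquad\text{and}\qquad m_{A,V\setminus U}\le c\,\eta\,v_A .$$

**Proposition 4.** *Every graph has an $O(1)$-good $k$-packing.*

Theorem 1 follows by adding $V\setminus U$ to the largest set of this packing. For every other set $A$, this increases the norm by at most $m_{A,V\setminus U}$. Proposition 4 also contains Li's theorem: for $p'=\max\{2,\ln k\}$, Hölder's inequality shows that each of the $k$ sets has conductance $O(\sqrt{\lambda\log k})$.

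If $\lambda=0$, any $k$ connected components prove the proposition, so we assume $\lambda>0$. We first set aside certain sets that cannot be split cheaply. In the rest of the graph, a constant fraction of the required sets can then be multiplied to the full number.

### 3.1 Anchors

Following Li [7], who builds on Lau [5], we call a nonempty set $T$ *$\sigma$-stable* if

$$m_{A,V\setminus T}\le m_{A,T\setminus A}+\sigma v_A\qquad\text{for all }A\subseteq T. \tag{2}$$

In particular, $T$ has conductance at most $\sigma$.

Conversely, let $S$ have conductance at most $\sigma$, and let $T$ minimize $x_T-\sigma v_T$ among the nonempty subsets of $S$. The minimum is at most 0, so comparing $T$ with $T\setminus A$ gives (2), even for $A=T$. We say that $T$ arises by *trimming* $S$ at $\sigma$. If $S$ has conductance at most $\sigma/2$, the minimum is at most $-\sigma v_S/2$, and thus $v_T\ge v_S/2$.

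**Definition 5.** *Let $\sigma_0:=4\cdot10^9\eta$. A set $K$ is an* anchor *if, for some $\sigma\in[\sigma_0,3^{13}\sigma_0]$, it is $\sigma$-stable and $\mathcal E_K(f)\ge\frac{\sigma^2}{2}\|f\|_K^2$ holds for all $f$ with $\sum_{u\in K}\mu_uf(u)=0$.*

**Lemma 6.** *A set of conductance at most $\sigma_0$ that contains no anchor contains $2^{13}$ disjoint sets of conductance at most $3^{13}\sigma_0$.*

*Proof.* Let $S$ contain no anchor and have conductance at most $\sigma\in[\sigma_0,3^{12}\sigma_0]$. Trim $S$ at $\sigma$. The resulting set is not an anchor, so Cheeger's inequality splits it into $A$ and $B$ with $m_{A,B}\le\sigma\min\{v_A,v_B\}$. By (2), $x_A\le2m_{A,B}+\sigma v_A\le3\sigma v_A$, and likewise for $B$. We apply this recursively to depth 13. □

### 3.2 Spread Sets

**Definition 7.** *Let $q$ be a positive integer. A nonempty set $W$ is* $q$-spread *if $x_W\le100\eta v_W$ and there is a map $\hat F$ from $W$ to a Euclidean unit sphere such that*

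1. *$\mathcal E_W(\hat F)\le100\lambda v_W$, and*
2. *for each $u\in W$, the set $\{v\in W:|\hat F(u)-\hat F(v)|\le1\}$ has volume at most $100v_W/q$.*

**Lemma 8.** *There is a packing that consists of $k_0\ge0$ anchors and of a possibly empty family of sets $W_j$, such that each $W_j$ is $q_j$-spread and contains no anchor, and $k_0+\sum_jq_j=k$.*

The proof is given in App. A. Each anchor uses up one dimension of the span of the first $k$ eigenfunctions. The remaining dimensions embed the rest of the graph, and the sets $W_j$ are bands on which this embedding has nearly constant norm. Splitting stable sets and spending one linear constraint per set are ideas from [7]. The argument there incurs a term of order $\eta\log\log k$, which we avoid by fixing a maximal family of anchors in advance.

**Lemma 9.** *Every $q$-spread set without an anchor contains an $O(1)$-good $q$-packing.*

*Proof (of Proposition 4).* Each anchor from Lemma 8 is an $O(1)$-good 1-packing, and Lemma 9 gives an $O(1)$-good $q_j$-packing in each $W_j$. A union of any number of $c$-good packings on disjoint vertex sets is $2c$-good, because the edges from a set $A$ to all the other packings have total weight at most $c\eta v_A$. □

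## 4 Rounding a Spread Set

This section proves Lemma 9. For $q=1$ we take $\{W\}$. So let $q\ge2$, and let $\omega:=v_W/q$ be the volume available per set.

### 4.1 Reducing the Dimension

As in [6], we pass to logarithmic dimension, here by random Fourier features [13]. Let $h:=\lceil32\ln q\rceil$, let $\xi_1,\dots,\xi_h$ be independent standard Gaussian vectors, and define unit vectors in $\mathbb R^{2h}$ by

$$H(u):=h^{-1/2}\bigl(\cos\langle\xi_i,\hat F(u)\rangle,\ \sin\langle\xi_i,\hat F(u)\rangle\bigr)_{i\le h}.$$

If $|\hat F(u)-\hat F(v)|=\delta$, then $|H(u)-H(v)|^2$ is an average of $h$ independent variables in $[0,4]$ with mean $2-2e^{-\delta^2/2}\le\delta^2$. For $\delta>1$ this mean exceeds $3/4$. By Hoeffding's inequality, $|H(u)-H(v)|\le1/2$ then has probability at most $e^{-h/32}\le1/q$. By Definition 7 and Markov's inequality, we can therefore fix $H$ such that

$$\mathcal E_W(H)\le300\lambda v_W,\qquad\sum_{(u,v)\in W^2:\ |H(u)-H(v)|\le1/2}\mu_u\mu_v\le303\,v_W^2/q. \tag{3}$$

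From now on, distances and edge lengths refer to $H$. We write $\mathrm B(Z,t)$ for the set of vertices of $W$ within distance $t$ of a vertex or set $Z$.

Let $r:=1/140$. By the usual volume bound for nets of the sphere, $W$ can be partitioned into at most $N:=(1+4/r)^{2h}\le q^{500}$ *cells* of diameter at most $r$. We also have

$$v_{\mathrm B(Z,1/4)}\le v_W/2\qquad\text{whenever }|Z|\le q/2000. \tag{4}$$

Indeed, $\mathrm B(Z,1/4)$ splits into $|Z|$ sets of diameter at most $1/2$. Their squared volumes sum to at most $303v_W^2/q$ by (3), and Cauchy–Schwarz gives (4).

We combine volume and energy into the *mass*

$$\gamma(u):=\mu_u+\lambda^{-1}\sum_{v\in W}w_{uv}|H(u)-H(v)|^2,$$

extended additively to sets. Then $\gamma(W)\le601v_W$, and Cauchy–Schwarz gives

$$\sum_{v\in W}w_{uv}|H(u)-H(v)|\le\eta\,\gamma(u). \tag{5}$$

Consequently, for all $Z\subseteq W$ and $0\le s<s'$, there is a $t\in[s,s']$ with

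$$m_{\mathrm B(Z,t),\,W\setminus \mathrm B(Z,t)}\le\frac{\eta\,\gamma(\mathrm B(Z,s'))}{s'-s}. \tag{6}$$

To see this, choose $t$ uniformly. An edge is cut with probability at most its length divided by $s'-s$, and only if it has an endpoint in $\mathrm B(Z,s')$.

### 4.2 Heavy Vertices

Let $\Gamma:=601\cdot4000\,\omega$, and note that $7r=1/20$. We call $u\in W$ *volume-heavy* if $\mathrm B(u,7r)$ has volume more than $\omega/40$, and *mass-heavy* if it has mass more than $\Gamma$. Let $Z_1$ and $Z_2$ be maximal sets of volume-heavy and of mass-heavy vertices, respectively, each with pairwise distances greater than $1/5$. The balls $\mathrm B(z,7r)$ for $z\in Z_2$ are disjoint, so $|Z_2|\le q/4000$. We distinguish two cases by $|Z_1|$.

**Many volume-heavy vertices.** Suppose $|Z_1|>q/4000$. The balls $\mathrm B(z,1/10)$ for $z\in Z_1$ are disjoint. By (6), we can choose balls $S_z$ around these vertices, with radii in $[1/20,1/10]$, such that

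$$\sum_{z\in Z_1}x_{S_z}\le x_W+20\eta\gamma(W)\le12120\,\eta v_W .$$

At least half of them have $x_{S_z}\le10^8\eta\omega$, and thus conductance at most $\sigma_0$. Lemma 6 turns these more than $q/8000$ sets into at least $q$ disjoint sets of conductance $O(\eta)$. Any $q$ of them prove Lemma 9.

**Few volume-heavy vertices.** Otherwise, $Z:=Z_1\cup Z_2$ has at most $q/2000$ elements. Choose $t\in[1/5,1/4]$ by (6), and let $W':=W\setminus\mathrm B(Z,t)$. By maximality of $Z_1$ and $Z_2$, this set contains no heavy vertex of either kind. Moreover, $v_{W'}\ge v_W/2$ by (4), and $x_{W'}\le12120\,\eta v_W$.

Trimming $W'$ at $\Lambda:=5\cdot10^4\eta$ gives a $\Lambda$-stable set $U$ without heavy vertices and with $v_U\ge v_W/4$. It remains to partition $U$ into $q$ suitable sets.

### 4.3 Carving and Merging

The next lemma cuts a small piece off any subset of $U$. As in Seymour's region growing [14], lighter pieces are allowed a relatively larger boundary. We grow the piece by a random walk instead of a radius, which gives the factor $1/\sqrt\varepsilon$ needed for the optimal dependence on $p$. The proof is in App. B.

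**Lemma 10.** *For every nonempty $Q\subseteq U$ and $\varepsilon\in(0,1/2]$, there are $z\in Q$ and a nonempty $P\subseteq Q\cap\mathrm B(z,2r)$ with*

$$m_{P,Q\setminus P}\le\frac{20\eta}{r\sqrt\varepsilon}\ \gamma(P)\left(\frac{\Gamma}{\max\{\gamma(P),\gamma(Q)/N\}}\right)^{\varepsilon}.$$

To describe when pieces can be merged well, consider an ordered partition $P_1,P_2,\dots$ of $U$, and put $m_{ij}:=m_{P_i,P_j}$. We record four quantities for each piece:

$$o_j:=\sum_{i>j}m_{ij},\qquad d_j:=\sum_{i\ne j}m_{ij},\qquad e_j:=m_{P_j,V\setminus U},\qquad y_j:=o_j^p+\sum_{i<j}m_{ij}\,o_i^{p-1}.$$

Thus $o_j$ is the cut towards later pieces, $d_j$ the cut towards all other pieces, and $e_j$ the cut towards the outside. The value $y_j$ will pay for the large individual cuts at $P_j$. We call a nonnegative sequence *$a$-flat* if each term is at most $a$ and the sum is at most $aq$. Let $\beta:=1/(2p')$.

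**Lemma 11.** *Let $a,a'>0$. Suppose that every piece has volume at most $v_U/(10q)$, that $(y_j)$ is $a^p$-flat, that $(d_j)$ is $aq^\beta$-flat, and that $(e_j)$ is $a'$-flat. Then the pieces can be merged into a partition $\mathcal A$ of $U$ into exactly $q$ sets such that each $A\in\mathcal A$ satisfies*

$$v_A\ge\frac{v_U}{20q},\qquad\bigl\|(m_{A,B})_{B\in\mathcal A\setminus\{A\}}\bigr\|_p\le3000a,\qquad m_{A,V\setminus U}\le50a' .$$

This is the step that removes the dependence on $q$: the factor $q^\beta$ occurs in the hypothesis but not in the conclusion. The proof, in App. C, assigns the pieces greedily and steers them away from pairs of sets that already share a substantial cut.

*Proof (of Lemma 9, remaining case).* Let $\varepsilon:=1/(1000p')$. Then $N^\varepsilon\le q^\beta$ and $(1-\varepsilon)p\ge1$. Starting with $Q=U$, we repeatedly remove a piece $P_i\subseteq\mathrm B(z_i,2r)$ from $Q$ by Lemma 10, until nothing is left. Since $z_i$ is not heavy, $v_{P_i}\le\omega/40\le v_U/(10q)$.

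Put $\gamma_i:=\gamma(P_i)/\Gamma\le1$, $g_i:=\sum_{j\ge i}\gamma_j\le q$ and $b:=20\eta\Gamma/(r\sqrt\varepsilon)$. Lemma 10 states that

$$o_i\le b\gamma_i^{1-\varepsilon}\le b\qquad\text{and}\qquad o_i\le bq^\beta\gamma_ig_i^{-\varepsilon}.$$

For any index set $I$, with $\gamma_I:=\sum_{i\in I}\gamma_i$, this gives

$$\sum_{i\in I}o_i^p\le b^p\gamma_I,\qquad\sum_{i\in I}o_i\le bq^\beta\int_0^{\gamma_I}g^{-\varepsilon}\,dg\le2bq^\beta\gamma_I^{1-\varepsilon}. \tag{7}$$

The second bound uses $g_i\ge\sum_{j\in I,\,j\ge i}\gamma_j$. Taking all indices in (7), we obtain

$$\sum_jy_j=2\sum_io_i^p\le2b^pq,\qquad\sum_jd_j=2\sum_io_i\le4bq^{1+\beta}.$$

To bound single terms, let $I$ consist of $j$ and of all $i$ such that an edge of length at most $r$ joins $P_i$ to $P_j$. These pieces lie in $\mathrm B(z_j,7r)$, so $\gamma_I\le1$. By (5), the edges within $W$ that are incident to $P_j$ and longer than $r$ have total weight at most $\eta\Gamma/r\le b$. Since $m_{ij}\le o_i$ for $i<j$, (7) yields

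$$y_j\le\sum_{i\in I}o_i^p+b\cdot b^{p-1}\le2b^p,\qquad d_j\le\sum_{i\in I}o_i+b\le3bq^\beta .$$

Hence the conditions on $(y_j)$ and $(d_j)$ hold with $a:=4b=O(\sqrt{p'}\,\eta\omega)$.

Finally, choose $t\in[2r,3r]$ by (6) for the center $z_j$, and let $A:=U\cap\mathrm B(z_j,t)\supseteq P_j$. Stability of $U$ gives

$$e_j\le m_{A,U\setminus A}+\Lambda v_A\le\eta\Gamma/r+\Lambda\omega=:a'=O(\eta\omega).$$

It also gives $\sum_je_j=x_U\le\Lambda v_U\le a'q$. So Lemma 11 applies. The resulting $q$ sets have volume at least $\omega/80$, and therefore form an $O(1)$-good packing. □

## 5 Concluding Remarks

Isolated and pairwise conductance express the same intuition, but the spectrum controls them differently. The factor $\sqrt{\log k}$ in higher-order Cheeger inequalities arises from adding up the cuts between a cluster and all others. It disappears when these cuts are combined by any fixed $\ell_p$-norm with $p>1$.

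Three limitations remain. Our constants are very large, and we have made no attempt to optimize them. The result is an existence statement, for which we claim no running time. Finally, the clusters may be disconnected and carry no intracluster guarantee. We leave open whether the upper bound of Corollary 2 holds for connected graphs when all clusters must be connected.

## A Proof of Lemma 8 (Anchors and Spread Sets)

Take an inclusion-maximal family of disjoint anchors. If it has at least $k$ members, any $k$ of them prove the lemma. Otherwise, let $k_0$ be its size, let $d:=k-k_0$, and let $R$ be the set of uncovered vertices. By maximality, $R$ contains no anchor.

**The Embedding.** In the span of the first $k$ eigenfunctions, choose $d$ orthonormal functions that have $\mu$-mean zero on each anchor of the family. They are the coordinates of a map $F:V\to\mathbb R^d$ with

$$\|F\|_V^2=d,\qquad\mathcal E_V(F)\le\lambda d,\qquad\sum_{u\in V}\mu_u\langle F(u),\zeta\rangle^2=1\ \text{ for all unit vectors }\zeta. \tag{8}$$

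An anchor $K$ of the family, with parameter $\sigma$, satisfies $\|F\|_K^2\le2\mathcal E_K(F)/\sigma^2$. Integrating (2) over the sets $\{u\in K:|F(u)|^2>t\}$ and using (1), we get

$$\sum_{u\in K}m_{\{u\},V\setminus K}|F(u)|^2\le\sqrt{2\mathcal E_K(F)}\,\|F\|_K+\sigma\|F\|_K^2\le\frac{4\mathcal E_K(F)}{\sigma}.$$

We sum both bounds over the family. Since $\sigma\ge2\eta$,

$$\|F\|_R^2\ge d/2,\qquad\sum_{u\in R,\ v\notin R}w_{uv}|F(v)|^2\le2\eta d. \tag{9}$$

**The Bands.** Choose $\tau\in[0,1)$ uniformly. For $j\in\mathbb Z$, put $s_j:=e^{j+\tau}$ and

$$W_j:=\{u\in R:\ s_j\le|F(u)|^2<es_j\}.$$

We bound the expected contribution of an edge $\{u,v\}$ to $\sum_js_jx_{W_j}$, per unit of weight. Write $a:=|F(u)|^2$ and $b:=|F(v)|^2$.

Suppose both endpoints lie in $R$, with $a\ge b$ and $a>0$. The band of $u$ has $s_j=ae^{-t}$, where $t$ is uniform in $[0,1)$. The edge contributes only if $ae^{-t}>b$, and then at most $2ae^{-t}$. Integrating over $t$ gives at most $2(a-b)$. If instead $u\in R$ and $v\notin R$, the contribution is at most $a\le b+|a-b|$.

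By (1), (8) and (9), we can thus fix $\tau$ such that

$$\sum_js_jx_{W_j}\le2\sqrt2\,\eta d+2\eta d\le5\eta d .$$

On the bands we use the radial projection $\hat F:=F/|F|$, as in [6]. The inequality $|F(u)-F(v)|^2\ge|F(u)|\,|F(v)|\,|\hat F(u)-\hat F(v)|^2$ implies $\sum_js_j\mathcal E_{W_j}(\hat F)\le\lambda d$. Together with (9), we have

$$\sum_js_j\Bigl(\frac{x_{W_j}}{\eta}+\frac{\mathcal E_{W_j}(\hat F)}{\lambda}\Bigr)\le6d,\qquad\sum_js_jv_{W_j}\ge\frac{d}{2e}\ge\frac d6 .$$

Discard the empty bands and those for which the bracket exceeds $72v_{W_j}$. The remaining bands satisfy $\sum_js_jv_{W_j}\ge d/12$. We can therefore assign them integers $0\le q_j\le\lceil12s_jv_{W_j}\rceil$ that sum to $d$. We keep the bands with $q_j\ge1$.

Only the second condition of Definition 7 is left to check, and it is trivial for $q_j=1$. If $q_j\ge2$, then $q_j\le24s_jv_{W_j}$. For $u,v\in W_j$ with $|\hat F(u)-\hat F(v)|\le1$, we have $\langle F(v),\hat F(u)\rangle^2\ge s_j/4$. By (8), for fixed $u$ these vertices $v$ have total volume at most $4/s_j\le96v_{W_j}/q_j$. □

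## B Proof of Lemma 10 (Carving)

We show that a random walk on $Q$ stays in a small ball for a long time, and then sweep its density. The first step uses the forward–backward martingale decomposition [9, 11]. The second follows the random-walk approach to small sets [1, 2].

**The Walk Stays Close.** Let $(X_s)$ be the continuous-time Markov chain on $Q$ that jumps from $u$ to $v$ at rate $w_{uv}/\gamma(u)$. It is reversible with respect to $\gamma/\gamma(Q)$, and we start it from this distribution. Its generator is $-\mathcal L$, where

$$\mathcal Lf(u):=\gamma(u)^{-1}\sum_{v\in Q}w_{uv}(f(u)-f(v)).$$

Let $T:=r^2/(25\lambda)$, and consider the martingale

$$M_s:=H(X_s)-H(X_0)+\int_0^s\mathcal LH(X_t)\,dt .$$

The value $\mathbb E|M_T|^2$ is the expected sum of the squared jump lengths up to time $T$. By the definition of $\gamma$, it is at most $\lambda T$. The same holds for the corresponding martingale $\tilde M$ of the reversed chain $(X_{T-s})$. Substituting the definitions shows that, almost surely, for all $s\le T$ other than jump times,

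$$2\bigl(H(X_s)-H(X_0)\bigr)=M_s-\tilde M_T+\tilde M_{T-s}.$$

By Doob's inequality, $\sup_{s\le T}|H(X_s)-H(X_0)|$ has $L^2$-norm at most $\frac52\sqrt{\lambda T}=r/2$. So it exceeds $r$ with probability at most $1/4$.

Intersect the cells with $Q$, and condition on the cell of $X_0$. The cells for which the conditional probability of this event is at most $1/2$ carry at least half of $\gamma(Q)$. One of them, $Y$, has $\gamma(Y)\ge\gamma(Q)/(2N)$. Fix $z\in Y$ and let $S:=Q\cap\mathrm B(z,2r)$. Conditioned on $X_0\in Y$, the chain stays in $S$ until time $T$ with probability at least $1/2$. Since $z$ is not heavy, $\gamma(S)\le\Gamma$.

**Sweeping.** In the rest of this proof, norms and sweeping use the vertex weights $\gamma\ge\mu$. Let $\gamma(u)f_s(u)$ be the probability, conditioned on $X_0\in Y$, that $X_s=u$ and that the chain has not yet left $S$. Then $f_s$ vanishes outside $S$ and satisfies $\partial_sf_s=-\mathcal Lf_s$ on $S$. Moreover, $\frac12\le\sum_u\gamma(u)f_s(u)\le1$ for $s\le T$. Define

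$$J(s):=1/\|f_s\|_Q^2,\qquad\varrho(s):=\mathcal E_Q(f_s)/\|f_s\|_Q^2 .$$

Then $J'=2\varrho J$, so $J$ is non-decreasing. We have $J(0)=\gamma(Y)$, and Cauchy–Schwarz gives $J(T)\le4\gamma(S)\le4\Gamma$. Since $(J^{2\varepsilon})'=4\varepsilon\varrho J^{2\varepsilon}$, the mean value theorem yields an $s\in[0,T]$ at which

$$2\sqrt\varrho\le(\varepsilon T)^{-1/2}(4\Gamma/J)^\varepsilon=\frac{5\eta}{r\sqrt\varepsilon}\Bigl(\frac{16\Gamma}{4J}\Bigr)^{\varepsilon}. \tag{10}$$

For this $s$, let $\psi:=\max\{f_s-\frac1{4J},0\}$. The support of $\psi$ lies in $S$ and has mass at most $4J$. From $\psi^2\ge f_s^2-f_s/(2J)$ we get $\|\psi\|_Q^2\ge1/(2J)$. Hence

$$\mathcal E_Q(\psi)\le\mathcal E_Q(f_s)=\varrho/J\le2\varrho\|\psi\|_Q^2 .$$

Sweeping gives a nonempty subset $P$ of the support with $m_{P,Q\setminus P}\le2\sqrt\varrho\,\gamma(P)$. The claim follows from (10), since $4J\ge\max\{\gamma(P),\gamma(Q)/N\}$ and $16^\varepsilon\le4$. □

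## C Proof of Lemma 11 (Merging)

We color the pieces with $10q$ colors, in order of decreasing index, and identify a color with the set of its pieces. At the end we combine the colors in groups of ten.

**Available Colors.** The *load* of piece $i$ is

$$\frac{y_i}{a^p}+\frac{d_i}{aq^\beta}+\frac{e_i}{a'} .$$

Each load is at most 3, and the total is at most $3q$. A color is *available* if its current load is at most $1.2$ and its current volume is at most $0.4v_U/q$. Each condition fails for at most $2.5q$ colors, so at least $5q$ colors are always available. We only use available colors. Thus no color ever has load more than 5 or volume more than $v_U/(2q)$.

**The Greedy Choice.** When piece $i$ is colored, all later pieces already have a color. For each color $B$, let

$$m_i(B):=\sum_{j\in B,\ j>i}m_{ij},\qquad\text{so that}\quad\sum_Bm_i(B)=o_i .$$

We maintain a matrix $L$, indexed by the colors and initially zero. Giving piece $i$ the color $A$ adds $m_i(B)$ to $L_{AB}$ for every $B$. Row $A$ and column $A$ each sum to at most $\sum_{j\in A}d_j\le D:=5aq^\beta$.

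Call an entry *saturated* if it exceeds $\theta:=D/\sqrt q$. Each column has at most $\sqrt q$ saturated entries. The *overflow* of a choice is the weight that it adds to entries that are already saturated. Summed over all colors $A$, the overflow of piece $i$ is at most $o_i\sqrt q$. We can therefore pick an available color with overflow at most $o_i/(5\sqrt q)$. With this rule, the total overflow in any row is at most $D/(5\sqrt q)\le\theta$.

**The Norms.** Write the final matrix as $L=L'+L''$, where $L'_{AB}$ is the single increment that made the entry saturated, or 0 if there was none. Before this increment the entry was at most $\theta$, and everything added afterwards is overflow. So the entries of $L''$ are at most $2\theta$, and each of its rows and columns has $\ell_p$-norm at most

$$(2\theta)^{1/p'}D^{1/p}\le2Dq^{-\beta}=10a .$$

Each nonzero entry $L'_{AB}$ equals $m_i(B)$ for some piece $i\in A$. Hence

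$$\sum_B(L'_{AB})^p\le\sum_{i\in A}o_i^p\le\sum_{i\in A}y_i\le5a^p,$$

$$\sum_A(L'_{AB})^p\le\sum_im_i(B)\,o_i^{p-1}=\sum_{j\in B}\sum_{i<j}m_{ij}\,o_i^{p-1}\le\sum_{j\in B}y_j\le5a^p .$$

All rows and columns of $L$ thus have $\ell_p$-norm at most $15a$. The cut between distinct colors $A$ and $B$ is $L_{AB}+L_{BA}$, so the cuts between one color and all others have norm at most $30a$.

**Grouping.** The colors of volume less than $v_U/(20q)$ together cover less than half of $v_U$. Since no color has volume more than $v_U/(2q)$, at least $q$ colors have volume at least $v_U/(20q)$. We form $q$ groups of ten colors, each containing one of these.

Adding up the ten cut vectors of a group gives norm at most $300a$. Combining its coordinates in groups of ten increases this to at most $3000a$. Finally, by the bound on the loads, each color has weight at most $5a'$ towards $V\setminus U$, so each group has at most $50a'$. □
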